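# Optimal pooling of many tail-dependent samples: a sharp limit on their number, and negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Padoan and Stupfler derived the joint limit law and the optimal linear combinations of Hill estimators from a fixed number $m$ of tail-dependent samples. We let $m$ grow. Observations are independent over time, but dependence across samples is unrestricted and no tail copula is assumed. With $k$ order statistics per sample and a uniform second-order condition on the margins, we prove a joint linear expansion for $m=o(\sqrt k)$. Smoothing the Hill estimator extends it to $m=o(k)$. In the latter range, cross-fitted weights match the best ridge-penalized combination. If the bias is negligible and the covariance matrix is not nearly singular, the studentized estimator is asymptotically standard normal. In balanced designs, no procedure combines this property with the oracle standard error unless $m=o(k)$. We also answer an open question for fixed $m$: in balanced designs, variance-optimal weights can be negative as soon as $m\ge4$, and the largest factor by which they improve on convex weights is $m/4+O(\sqrt m)$.

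*Keywords:* Cross-fitting; Heavy tails; High dimension; Pooling; Tail dependence

## 1. Introduction

Rainfall networks and asset portfolios produce many heavy-tailed samples whose extremes are few and tend to occur together. When the samples share a tail index, it is natural to combine their Hill (1975) estimators. Dematteo and Clémençon (2016) studied convex combinations, and Kinsvater, Fried and Lilienthal (2016) used unrestricted variance-optimal weights.

Our starting point is Theorem 1 of Daouia, Padoan and Stupfler (2024), hereafter DPS. It gives the joint Gaussian limit of the Hill estimators, the weights minimizing the asymptotic variance or mean squared error (AMSE), and the validity of estimated weights. It requires a fixed number $m$ of samples, proportional sample sizes, proportional effective sample sizes and pairwise tail copulae. Its optimality statements also require a nonsingular covariance matrix. Theorem 6 of DPS and Chen, Li and Zhou (2022) let $m\to\infty$, but only for independent samples.

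With $k$ order statistics per sample, a pooled estimator can have a standard error as small as $(mk)^{-1/2}$. Terms that are harmless in one sample may then dominate, because dependence prevents them from averaging out. Chen and Zhou (2024) treat very many dependent Hill estimators, but their limit theorems concern maxima and do not resolve this scale. Guerre and Wang (2026) aggregate many independent estimators with estimated weights. Necir (2026) uses a ridge and cross-fitting to pool a fixed number of censored tail estimators.

This article makes four contributions.

1. Under a uniform second-order condition, we expand the whole vector of estimators with a remainder that vanishes in Euclidean norm, for any dependence across samples. This holds for $m=o(\sqrt k)$ with Hill estimators and for $m=o(k)$ with smoothed versions (Theorem 1).
2. For $m=o(k)$, data-driven weights perform as well as the optimal ridge-penalized weights, with a slowly vanishing ridge (Theorem 2). The AMSE version assumes a sufficiently accurate bias estimator.
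3. In balanced designs, $m=o(k)$ is necessary for Gaussian inference with the oracle standard error, whatever estimator is used (Theorem 3).
4. DPS asked whether, for $m>3$ balanced samples, the variance-optimal weights remain nonnegative and the pooled variance remains at least that of independent data. The answers are no and yes. We also find the largest possible gain from negative weights (Theorem 4).

Section 2 treats a growing number of samples and Section 3 the optimal weights for fixed $m$. Section 4 discusses limitations. All proofs are in the appendices.

## 2. Pooling a growing number of tail index estimators

### 2.1. Joint behaviour of the marginal estimators

Let $\boldsymbol X_i=(X_{i,1},\dots,X_{i,m})^\top$, $i\ge1$, be independent copies of a vector with continuous marginal survival functions $\overline F_j$ and tail quantile functions $U_j(t)=\inf\{x:1/\overline F_j(x)\ge t\}$. We observe $X_{i,j}$ for $i$ in a deterministic set $I_j$ of size $n_j$. Choose integers $k_j\ge1$ with $p_j=k_j/n_j\le1/4$.

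All these objects, including $m$ and the law of $\boldsymbol X_1$, may depend on an index $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $C$ for constants independent of $n$. Our only distributional assumption concerns the margins.

**Condition $(\mathcal C)$.** There are $\gamma_j>0$, $\alpha_j\in\mathbb R$, $\delta_j\ge0$ and $\rho_j\in[\rho_0,0]$, with $\rho_0$ fixed, such that $U_j(1/(2p_j))>0$ and
$$
\left|\frac1{\gamma_j}\log\frac{U_j(1/(p_ju))}{U_j(1/p_j)}+\log u-\alpha_j\frac{u^{-\rho_j}-1}{\rho_j}\right|\le\delta_ju^{-1/4},\qquad 0<u\le2. \tag{1}
$$
The last fraction on the left means $-\log u$ if $\rho_j=0$. Moreover, $\sum_jk_j\alpha_j^2=O(1)$ and $\Delta_n=\sum_jk_j\delta_j^2\to0$.

For a fixed second-order regularly varying $U_j$ with auxiliary function $A_j$, and $p_j\to0$, inequality (1) holds with $\alpha_j\sim A_j(1/p_j)/\gamma_j$ and $\delta_j=o(|\alpha_j|)$. This is the uniform second-order inequality (de Haan and Ferreira, 2006, Theorem B.2.18). Hence the assumptions of Theorem 1 of DPS imply $(\mathcal C)$. The bound on $\sum_jk_j\alpha_j^2$ is the bias condition that DPS use for many independent samples.

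We work with kernel estimators in the sense of Csörgő, Deheuvels and Mason (1985). Fix a nondecreasing $C^2$ function $\varphi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $K_0=\mathbb 1_{[0,1]}$ and, for $0<h\le1/4$,
$$
K_h(u)=c_h\,\varphi(u/h-1)\,\varphi((1-u)/h),
$$
where $c_h\in[1,(1-3h)^{-1}]$ is chosen so that $\int K_h=1$. With $g(u)=uK_h(u)$, define
$$
\widehat\gamma_j=\sum_{1\le i\le k_j}g(i/k_j)\log\frac{X_{n_j-i+1:n_j,j}}{X_{n_j-i:n_j,j}}, \tag{2}
$$
and set $\widehat\gamma_j=0$ if one of these order statistics is nonpositive. For $h=0$ this is the Hill estimator.

The variable $\xi_{i,j}=\overline F_j(X_{i,j})/p_j$ is uniform on $(0,1/p_j)$. Let
$$
\psi_h(u)=\int_u^\infty K_h(s)\frac{ds}s-K_h(u),\qquad y_{i,j}=\frac{\psi_h(\xi_{i,j})}{\sqrt{k_j}}\mathbb 1\{i\in I_j\},\qquad \mathbf V=\sum_i\mathbb E(\boldsymbol y_i\boldsymbol y_i^\top).
$$
Integration by parts gives $\int\psi_h=0$ and $\int\psi_h^2=\int K_h^2$. Thus the $\boldsymbol y_i$ are centered and $\mathbf V_{j,j}=\int K_h^2\in[1,c_h]$. Finally, set
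$$
T_j=\sqrt{k_j}\Big(\frac{\widehat\gamma_j}{\gamma_j}-1\Big),\qquad B_j=\sqrt{k_j}\,\alpha_j\int_0^1K_h(u)u^{-\rho_j}du,
$$
$$
d_n=\sum_{j=1}^m\frac1{k_j},\qquad r_n=\begin{cases}\sum_jk_j^{-1/2}&\text{if }h=0,\\ d_n/h^4&\text{if }h=h_n>0.\end{cases}
$$

**Theorem 1.** *Assume $(\mathcal C)$ and $r_n\to0$. Then*
$$
\boldsymbol T=\sum_i\boldsymbol y_i+\boldsymbol B+\boldsymbol R,\qquad\|\boldsymbol R\|^2=O_{\mathbb P}(r_n+\Delta_n). \tag{3}
$$
*For any deterministic nonzero $\boldsymbol a=\boldsymbol a_n\in\mathbb R^m$ such that $(r_n+\Delta_n)\|\boldsymbol a\|^2=o(\boldsymbol a^\top\mathbf V\boldsymbol a)$,*
$$
\frac{\boldsymbol a^\top(\boldsymbol T-\boldsymbol B)}{\sqrt{\boldsymbol a^\top\mathbf V\boldsymbol a}}\xrightarrow{d}\mathcal N(0,1).
$$
*If $h=0$ and the margins are exactly Pareto, with $\alpha_j=0$, then $r_n/4\le\mathbb E\|\boldsymbol R\|^2\le r_n$, whether or not $r_n\to0$.*

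When all $k_j$ equal $k$, the Hill estimators therefore satisfy (3) with a remainder vanishing in mean square exactly when $m=o(\sqrt k)$, even for Pareto data. This is why we smooth.

**Remark 1 (Link with tail copulae).** For $0<t\le1$ let
$$
\mathbf W_{j,\ell}(t)=\frac{|I_j\cap I_\ell|}{t\sqrt{k_jk_\ell}}\,\mathbb E\big[\psi_0(\xi_{1,j}/t)\,\psi_0(\xi_{1,\ell}/t)\big].
$$
This is the correlation matrix of the linearized Hill estimators with effective sample sizes $tk_j$. For $h=0$ we have $\mathbf V=\mathbf W(1)$. Under the assumptions of Theorem 1 of DPS, $\mathbf W(1)$ converges to the correlation matrix found there (Lemma B.3), so (3) recovers their joint limit law. The matrix $\mathbf W(t)$ does not depend on $t$ if every pair of margins is either independent or has an exactly homogeneous joint tail above the thresholds.

### 2.2. Data-driven optimal weights

Suppose now that all $\gamma_j$ equal $\gamma$, and put $\boldsymbol s=(\sqrt{k_1},\dots,\sqrt{k_m})^\top$. We write weights as $\omega_j=s_ja_j$, so that they sum to one when $\boldsymbol a^\top\boldsymbol s=1$. The pooled estimator $\widehat\gamma(\boldsymbol\omega)=\sum_j\omega_j\widehat\gamma_j$ then satisfies $\widehat\gamma(\boldsymbol\omega)/\gamma-1=\boldsymbol a^\top\boldsymbol T$.

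Take $\boldsymbol\beta=\boldsymbol0$ for the variance criterion and $\boldsymbol\beta=\boldsymbol B$ for the AMSE criterion. For a ridge parameter $\tau>0$, let
$$
\mathbf H=\mathbf V+\boldsymbol\beta\boldsymbol\beta^\top+\tau\mathbf I,\qquad\sigma^2=\min_{\boldsymbol a^\top\boldsymbol s=1}\boldsymbol a^\top\mathbf H\boldsymbol a=\frac1{\boldsymbol s^\top\mathbf H^{-1}\boldsymbol s}.
$$
The minimizer is $\boldsymbol a_\star=\sigma^2\mathbf H^{-1}\boldsymbol s$, with corresponding weights $\boldsymbol\omega_\star$. Let $\lambda\ge0$ be the smallest eigenvalue of $\mathbf V$.

We estimate the weights by cross-fitting (Chernozhukov et al., 2018). Assume that each $I_j$ is a union of triples $\{3t+1,3t+2,3t+3\}$. For $I_j=\{1,\dots,n_j\}$ this costs at most two observations. Fold $q\in\mathbb Z/3\mathbb Z$ consists of the indices $i\equiv q \pmod 3$, so the folds are independent and identically distributed. For each $q$, proceed as follows.

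1. For $i\equiv q+2$ with $i\in I_j$, compute the scaled rank
$$\widehat\xi_{i,j}=\frac3{k_j}\#\{i'\in I_j:\ i'\equiv q+1,\ X_{i',j}\ge X_{i,j}\}$$
and set $\widehat y_{i,j}=\psi_h(\widehat\xi_{i,j})/\sqrt{k_j}$. Set $\widehat y_{i,j}=0$ if $i\notin I_j$.
2. With an estimator $\widehat{\boldsymbol\beta}_q$ of $\boldsymbol\beta$ based on fold $q+1$, put
$$\widehat{\mathbf H}_q=3\sum_{i\equiv q+2}\widehat{\boldsymbol y}_i\widehat{\boldsymbol y}_i^\top+\widehat{\boldsymbol\beta}_q\widehat{\boldsymbol\beta}_q^\top+\tau\mathbf I,\qquad\widehat\sigma_q^2=\frac1{\boldsymbol s^\top\widehat{\mathbf H}_q^{-1}\boldsymbol s},\qquad\widehat{\boldsymbol a}_q=\widehat\sigma_q^2\,\widehat{\mathbf H}_q^{-1}\boldsymbol s.$$
3. Compute (2) on fold $q$, with $(n_j/3,k_j/3)$ in place of $(n_j,k_j)$. Call the result $\widehat\gamma_{q,j}$.

The final estimators are
$$
\widetilde\gamma=\frac13\sum_q\sum_{j=1}^ms_j\,\widehat a_{q,j}\,\widehat\gamma_{q,j},\qquad\widehat\sigma^2=\frac13\sum_q\widehat\sigma_q^2.
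$$

**Theorem 2.** *Assume $(\mathcal C)$ with all $\gamma_j=\gamma$. Let $h=\tau\to0$ satisfy $d_n=o(\tau^6)$ and $\Delta_n=o(\lambda+\tau)$. For the variance criterion take $\widehat{\boldsymbol\beta}_q=\boldsymbol0$. For the AMSE criterion assume $\|\widehat{\boldsymbol\beta}_q-\boldsymbol B\|^2=o_{\mathbb P}(\lambda+\tau)$. Then:*

1. *(Oracle equivalence) $\widetilde\gamma=\widehat\gamma(\boldsymbol\omega_\star)+o_{\mathbb P}(\gamma\sigma)$ and $\widehat\sigma/\sigma\to1$ in probability.*
2. *(Gaussian approximation) The Lévy distance between the law of $(\widetilde\gamma/\gamma-1-\boldsymbol a_\star^\top\boldsymbol B)/\sigma$ and $\mathcal N(0,\varsigma_n^2)$ tends to 0, where $\varsigma_n^2=\boldsymbol a_\star^\top\mathbf V\boldsymbol a_\star/\sigma^2\le1$.*
3. *(Comparison with pooled Hill estimators) If $\boldsymbol\beta_0$ is the value of $\boldsymbol\beta$ at $h=0$, then*
$$
\sigma^2\le(1+o(1))\min_{\boldsymbol a^\top\boldsymbol s=1}\Big\{\sup_{\tau\le t\le1}\boldsymbol a^\top\mathbf W(t)\boldsymbol a+(\boldsymbol a^\top\boldsymbol\beta_0)^2+\tau\|\boldsymbol a\|^2\Big\}.
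$$

**Remark 2 (On the ridge).** An admissible $\tau$ exists whenever $d_n\to0$, which means $m=o(k)$ if all $k_j=k$. The choice $\tau=d_n^{1/7}$ works if $\lambda$ stays away from 0 or if $\Delta_n=O(d_n)$.

The ridge term in part 3 is negligible for all weights if $\tau=o(\lambda_{\min}(\mathbf W(1)))$. It is also negligible for all convex weights if $\mathbf W(1)$ has nonnegative entries, since then $\|\boldsymbol a\|^2\le\boldsymbol a^\top\mathbf W(1)\boldsymbol a$. In the setting of Theorem 1 of DPS with a nonsingular limit, Lemma B.3 shows that $\boldsymbol\omega_\star$ converges to their variance-optimal or AMSE-optimal weights.

### 2.3. Inference and its limits

**Corollary 1.** *Use the variance criterion under the conditions of Theorem 2, and assume $\sum_jk_j\alpha_j^2=o(\lambda+\tau)$. For every $z>0$, the interval $\widetilde\gamma(1\pm z\widehat\sigma)$ has asymptotic coverage at least $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. If also $\tau=o(\lambda)$, then $(\widetilde\gamma-\gamma)/(\widetilde\gamma\widehat\sigma)\xrightarrow{d}\mathcal N(0,1)$.*

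Call the design *balanced* if $I_j=\{1,\dots,n_1\}$ and $k_j=k$ for all $j$, with $k\to\infty$ and $k/n_1\to0$. Independent samples then have oracle standard error $\gamma/\sqrt{mk}$. The next result applies to all procedures, including nonlinear ones that use the entire data set.

**Theorem 3.** *Consider a balanced design, and let $P_0$ have independent unit Pareto coordinates. For every $b\in(0,1]$ there is a law $P_b$ satisfying $(\mathcal C)$ with $\gamma_j=1+b/k$ and $\alpha_j=\delta_j=0$, under which the eigenvalues of $\mathbf V$ lie in $[1-C/k,\ C(1+m/k)]$ for all $h\in[0,1/4]$, and such that the following hold.*

1. *Suppose $\liminf m/k>0$. Let $\check\gamma$ and $\check\sigma>0$ be any statistics such that $P_0(\check\sigma\le L/\sqrt{mk})\to1$ for some constant $L$. Then $(\check\gamma-\gamma)/\check\sigma$ cannot converge to $\mathcal N(0,1)$ under both $P_0$ and $P_1$.*
2. *Any interval with asymptotic coverage at least $1-\kappa$ under $P_0$ and $P_b$ satisfies*
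$$\liminf P_0(\text{length}\ge b/k)\ge1-\kappa(1+e^{4b}).$$

For $\kappa<1/2$ the last bound is positive when $b$ is small. So if $m/k\to\infty$, valid intervals cannot even have length of order $(mk)^{-1/2}$ at $P_0$.

**Corollary 2.** *Consider a balanced design with $n_1$ divisible by 3. Let $\mathcal P_n$ be the class of laws that satisfy (1) with a common $\gamma$ and $\alpha_j=\delta_j=0$, and have $\lambda\ge1/2$ for all $h\in[0,1/4]$. The following are equivalent.*

* *(a) $m=o(k)$.*
* *(b) There are statistics $\check\gamma$ and $\check\sigma>0$ such that $(\check\gamma-\gamma)/\check\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_n$, and $\check\sigma\sqrt{mk}/\gamma\to1$ in probability along those with independent coordinates.*

## 3. Variance-optimal weights for a fixed number of samples

Work now under the assumptions of Theorem 1 of DPS with a common tail index. That is, the law and $m$ are fixed, the margins are second-order regularly varying, and $I_j=\{1,\dots,n_j\}$. Also $k_j\to\infty$, $p_j\to0$, the $\sqrt{k_j}A_j(1/p_j)$ converge, and the ratios $n_j/n_\ell$ and $k_j/k_\ell$ have positive finite limits. Finally, the tail copulae
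$$
R_{j,\ell}(x,y)=\lim_{t\to\infty}t\,\mathbb P\big(\overline F_j(X_{1,j})\le x/t,\ \overline F_\ell(X_{1,\ell})\le y/t\big)
$$
exist.

Take $h=0$ and $k_+=\sum_jk_j$, and let $\gamma^2v(\boldsymbol\omega)$ be the asymptotic variance of $\sqrt{k_+}(\widehat\gamma(\boldsymbol\omega)-\gamma)$. In a balanced design, $v(\boldsymbol\omega)=m\,\boldsymbol\omega^\top\boldsymbol\chi\boldsymbol\omega$, where $\boldsymbol\chi=(R_{j,\ell}(1,1))$ is the tail dependence matrix. DPS showed that the optimal weights are then nonnegative for $m\le3$, and left $m>3$ open (Section C.2 of their supplement).

**Theorem 4.** *Under these assumptions:*

1. *For every $m$ and all real weights summing to one, $v(\boldsymbol\omega)\ge1$. The minimum equals 1 if and only if the limiting covariance matrix of the Hill estimators is diagonal.*
2. *For every $m\ge4$ there is a balanced model with nonsingular $\boldsymbol\chi$ in which a variance-optimal weight is negative.*
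3. *Taking the supremum over nonsingular $m\times m$ tail dependence matrices,*
$$
\sup_{\boldsymbol\chi}\ \frac{\min\{\boldsymbol\omega^\top\boldsymbol\chi\boldsymbol\omega:\ \boldsymbol\omega^\top\boldsymbol1=1,\ \boldsymbol\omega\ge\boldsymbol0\}}{\min\{\boldsymbol\omega^\top\boldsymbol\chi\boldsymbol\omega:\ \boldsymbol\omega^\top\boldsymbol1=1\}}=\frac m4+O(\sqrt m).
$$

**Remark 3 (Comparison with earlier results).** Part 3 shows that restricting to convex weights, as in Dematteo and Clémençon (2016), can inflate the variance by a factor of order $m$. The proof uses the known representation of tail dependence matrices by indicators (Embrechts, Hofert and Wang, 2016; Fiebig, Strokorb and Schlather, 2017). In that representation, part 1 follows from the bound of Gallot (1966) and Kounias (1968) on the measure of a union.

## 4. Discussion

In balanced designs, oracle Gaussian inference under unknown dependence stops being possible when the number of samples reaches the order of the number of extremes per sample. The obstruction is a common shock so rare that it may be absent from the data, yet able to move the tail index by $1/k$.

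Our results have the following limits.

* The threshold $m=o(\sqrt k)$ for unsmoothed Hill estimators is proved sharp for the mean-square expansion, not for each pooled limit law.
* Optimality in Theorem 2 is relative to linear pooling.
* For growing $m$, the bias estimator needed for AMSE-optimal weights is assumed and not constructed.
* The exponent in $d_n=o(\tau^6)$ is not optimized, and finite-sample performance is not studied.

## Appendix A: A general result on estimated weights

Write $\|\boldsymbol x\|_{\mathbf A}^2=\boldsymbol x^\top\mathbf A\boldsymbol x$. The next bound contains no factor $\log m$, which is needed to reach the exact threshold. Its proof is a replace-one stability argument in the spirit of Bousquet and Elisseeff (2002) and Mourtada and Rosasco (2022).

**Lemma A.1.** *Let $\boldsymbol w_i$ be finitely many independent random vectors with $\|\boldsymbol w_i\|^2\le\varepsilon\tau$, where $\varepsilon\le1$. Let $\boldsymbol s$ and $\mathbf P\succeq\tau\mathbf I$ be deterministic. Put $\widehat{\mathbf A}=\mathbf P+\sum_i\boldsymbol w_i\boldsymbol w_i^\top$, $\mathbf A=\mathbb E\widehat{\mathbf A}$, $\widehat{\boldsymbol x}=\widehat{\mathbf A}^{-1}\boldsymbol s$ and $\boldsymbol x=\mathbf A^{-1}\boldsymbol s$. Then*
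$$\mathbb E\|\widehat{\boldsymbol x}-\boldsymbol x\|_{\mathbf A}^2\le28\,\varepsilon\,\|\boldsymbol x\|_{\mathbf A}^2.$$

**Proof.** Normalize so that $\|\boldsymbol x\|_{\mathbf A}=1$, and put $\boldsymbol e=\widehat{\boldsymbol x}-\boldsymbol x$. The vector $\widehat{\mathbf A}\boldsymbol e=(\mathbf A-\widehat{\mathbf A})\boldsymbol x$ is a sum of independent centered vectors, and $\widehat{\mathbf A}\succeq\tau\mathbf I$. Hence
$$
\mathbb E\|\boldsymbol e\|_{\widehat{\mathbf A}}^2\le\tau^{-1}\mathbb E\|(\mathbf A-\widehat{\mathbf A})\boldsymbol x\|^2\le\tau^{-1}\sum_i\mathbb E\big[\|\boldsymbol w_i\|^2(\boldsymbol w_i^\top\boldsymbol x)^2\big]\le\varepsilon.
$$
Since $\mathbb E\|\boldsymbol x\|_{\widehat{\mathbf A}}^2=1$, we also get $\mathbb E\|\widehat{\boldsymbol x}\|_{\widehat{\mathbf A}}^2\le4$.

Let $(\boldsymbol z_i)$ be an independent copy of $(\boldsymbol w_i)$, and let $\widehat{\boldsymbol x}_i$ be $\widehat{\boldsymbol x}$ recomputed with $\boldsymbol z_i$ in place of $\boldsymbol w_i$. With $\mathbf P_i=\widehat{\mathbf A}-\boldsymbol w_i\boldsymbol w_i^\top\succeq\tau\mathbf I$, the two defining equations give
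$$
\widehat{\boldsymbol x}-\widehat{\boldsymbol x}_i=\mathbf P_i^{-1}\big(\boldsymbol z_i\boldsymbol z_i^\top\widehat{\boldsymbol x}_i-\boldsymbol w_i\boldsymbol w_i^\top\widehat{\boldsymbol x}\big).
$$
Therefore
$$|\boldsymbol z_i^\top\boldsymbol e|\le|\boldsymbol z_i^\top(\widehat{\boldsymbol x}_i-\boldsymbol x)|+\varepsilon|\boldsymbol z_i^\top\widehat{\boldsymbol x}_i|+\varepsilon|\boldsymbol w_i^\top\widehat{\boldsymbol x}|.$$
The pairs $(\boldsymbol z_i,\widehat{\boldsymbol x}_i)$ and $(\boldsymbol w_i,\widehat{\boldsymbol x})$ have the same law, so
$$
\mathbb E\|\boldsymbol e\|^2_{\mathbf A-\mathbf P}=\sum_i\mathbb E(\boldsymbol z_i^\top\boldsymbol e)^2\le3\,\mathbb E\|\boldsymbol e\|^2_{\widehat{\mathbf A}}+6\varepsilon^2\,\mathbb E\|\widehat{\boldsymbol x}\|^2_{\widehat{\mathbf A}}\le27\varepsilon.
$$
Adding $\mathbb E\|\boldsymbol e\|_{\mathbf P}^2\le\mathbb E\|\boldsymbol e\|^2_{\widehat{\mathbf A}}\le\varepsilon$ completes the proof. ∎

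## Appendix B: Proofs

### B.1. Auxiliary results

We record some consequences of the definitions. For all $h\in[0,1/4]$, the function $g$ has total variation at most $C$, and $|g'|\le C$ on $[0,3/4]$. Also $|\psi_h(u)|\le4(1+\log(1/u))$ on $(0,1]$, and $\psi_h=0$ on $(1,\infty)$. For $h>0$,
$$
|g'|+|\psi_h|+|\psi_h'|\le C/h,\qquad|g''|\le C/h^2,\qquad\psi_h(u)=\int_u^\infty g'(s)\frac{ds}s. \tag{B.1}
$$

Lemmas B.1 and B.2 concern one sample. In them we drop the index $j$ and write $n$ for the sample size. Let $\xi_{(1)}<\xi_{(2)}<\cdots$ be the ordered $\xi_i$, and put $M(u)=k^{-1}\#\{i:\xi_i\le u\}$.

**Lemma B.1.** *For integer $k$, let $S=\sum_{i\le k}\log(\xi_{(k+1)}/\xi_{(i)})$ and $N=kM(1)$. Then*
$$
\mathbb E\Big(S-k-\sum_i\psi_0(\xi_i)\Big)^2=\mathbb E|N-k|\in[\sqrt k/4,\ \sqrt k].
$$

**Proof.** The variables $E_i=-\log(p\xi_i)$ are independent standard exponentials. Let $J(t)=\#\{i:E_i\le t\}$ and $Y(t)=\#\{i:E_i\ge t\}$. Then $\mathcal M(t)=J(t)-\int_0^tY(s)\,ds$ is a square-integrable martingale with predictable variation $\int_0^tY(s)\,ds$.

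With $t_0=\log(1/p)$, direct evaluation gives
$$
\int\mathbb 1\{t>E_{n-k:n}\}\,d\mathcal M(t)=k-S,\qquad\int\mathbb 1\{t>t_0\}\,d\mathcal M(t)=-\sum_i\psi_0(\xi_i).
$$
The difference $f$ of these two predictable integrands takes values in $\{-1,0,1\}$ and has constant sign on each path. By the isometry for martingale integrals, the required mean square is
$$\mathbb E\int f^2Y\,dt=\mathbb E\int|f|\,dJ=\mathbb E|N-k|.$$

The binomial variable $N$ has mean $k$, variance $\mu_2\in[3k/4,k]$ and fourth central moment $\mu_4\le4k^2$. Hölder's inequality gives $\mu_2^{3/2}\mu_4^{-1/2}\le\mathbb E|N-k|\le\mu_2^{1/2}$, and the bounds follow. ∎

**Lemma B.2.** *Assume (1), with $k\ge2$ and $p=k/n\le1/4$. If $h>0$, $k$ need not be an integer. Let $\Omega=\{kM(2)\ge k+1\}$ and*
$$R=\sqrt k(\widehat\gamma/\gamma-1)-k^{-1/2}\sum_i\psi_h(\xi_i)-B.$$
*Then $\mathbb P(\Omega^c)\le8/k$ and*
$$
\mathbb E(R^2\mathbb 1_\Omega)\le C\begin{cases}k^{-1/2}+\alpha^2+k\delta^2&\text{if }h=0,\\ h^{-4}k^{-1}+h^{-2}\alpha^2+k\delta^2&\text{if }h>0.\end{cases}
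$$

**Proof.** The variable $kM(u)$ is binomial with mean $ku$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le2k/(k-1)^2\le8/k$. For $0<u\le2$,
$$
\mathbb E(M(u)-u)^2\le u/k,\qquad\mathbb E(M(u)-u)^4\le7u/k^2. \tag{B.2}
$$

Almost surely $X_i=U(1/(p\xi_i))$. On $\Omega$, every order statistic used in (2) has $\xi_{(i)}\le2$. Thus (1) and summation by parts give
$$
\frac{\widehat\gamma}\gamma=J_0+\alpha J_\rho+e,\qquad J_\rho=\int_0^2g(M(u))\,u^{-\rho}\frac{du}u,\qquad|e|\le\delta\sum_{i\le k+1}|c_i|\,\xi_{(i)}^{-1/4},
$$
where $c_i=g(i/k)-g((i-1)/k)$ and $J_0$ is $J_\rho$ at $\rho=0$.

*The term $e$.* Let $\Theta=k^{-1}\sum_i\xi_i^{-1/4}\mathbb 1\{\xi_i\le2\}$, which satisfies $\mathbb E\Theta^2\le C$. For $i\le3k/4$ we have $|c_i|\le C/k$. For the remaining $i$, we have $\xi_{(i)}^{-1/4}\le k\Theta/i\le4\Theta/3$ on $\Omega$, and $\sum_i|c_i|\le C$. Hence $|e|\le C\delta\Theta$ on $\Omega$.

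*The case $h>0$.* We have $\int_0^2g(u)\,du/u=1$. By (B.1) and $\int g'=0$,
$$\int_0^2g'(u)(M(u)-u)\frac{du}u=\frac1k\sum_i\psi_h(\xi_i).$$
Taylor's formula therefore gives
$$
\Big|J_0-1-\frac1k\sum_i\psi_h(\xi_i)\Big|\le\frac C{h^2}\int_0^2(M(u)-u)^2\frac{du}u,
$$
$$
\Big|J_\rho-\int_0^1K_h(u)u^{-\rho}du\Big|\le\frac Ch\int_0^2|M(u)-u|\frac{du}u.
$$
By (B.2) and Minkowski's inequality, the right-hand sides have $L^2$ norms at most $C/(h^2k)$ and $C/(h\sqrt k)$ respectively.

*The case $h=0$.* On $\Omega$ we have $J_0=S/k$, to which Lemma B.1 applies. Also $J_\rho=\int_0^{\xi_{(k+1)}}M(u)u^{-\rho-1}du$ on $\Omega$, so
$$
\Big|J_\rho-\frac1{1-\rho}\Big|\le C\int_0^2|M(u)-u|\frac{du}u+C|\xi_{(k+1)}-1|.
$$
Since $p\xi_{(k+1)}$ has the Beta$(k+1,n-k)$ law, $\mathbb E(\xi_{(k+1)}-1)^2\le C/k$. The right-hand side therefore has $L^2$ norm at most $C/\sqrt k$.

Multiplying these bounds by $\sqrt k$ proves the lemma. ∎

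Returning to $m$ samples, define
$$
G_{j,\ell}(x,y)=\frac{|I_j\cap I_\ell|}{\sqrt{k_jk_\ell}}\,\mathbb P(\xi_{1,j}\le x,\ \xi_{1,\ell}\le y)\le\sqrt{xy}.
$$

**Lemma B.3.**

1. *If $G_{j,\ell}$ is homogeneous of degree 1 on $(0,1]^2$, then $\mathbf W_{j,\ell}(t)=G_{j,\ell}(1,1)$ for all $t\in(0,1]$.*
2. *Under the assumptions of Theorem 1 of DPS, $\mathbf W_{j,\ell}(1)$ and $G_{j,\ell}(1,1)$ have a common limit. The entry $\mathbf V_{j,\ell}$ has the same limit if $h\to0$.*
3. *For $h>0$ and every $\boldsymbol a$, we have $\boldsymbol a^\top\mathbf V\boldsymbol a\le c_h^2(1+\sqrt{2h})^2\sup_{h\le t\le1}\boldsymbol a^\top\mathbf W(t)\boldsymbol a$.*

**Proof.** The first two parts follow the covariance calculation of DPS. Let $\vartheta$ be the measure $dx/x$ on $(0,1)$ minus the unit mass at 1. Since $\psi_0(u)=\int\mathbb 1\{u\le x\}\vartheta(dx)$,
$$\mathbf W_{j,\ell}(t)=\frac1t\iint G_{j,\ell}(tx,ty)\,\vartheta(dx)\,\vartheta(dy).$$
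For homogeneous $G$, splitting the unit square along its diagonal gives
$$
\int_0^1\!\!\int_0^1G(x,y)\frac{dx\,dy}{xy}=\int_0^1G(x,1)\frac{dx}x+\int_0^1G(1,y)\frac{dy}y.
$$
This proves part 1.

In part 2, $G_{j,\ell}$ converges pointwise to a rescaled tail copula, which is homogeneous. Dominated convergence applies with the bound $\sqrt{xy}$. The statement about $\mathbf V$ follows from $\int(\psi_h-\psi_0)^2=\int(K_h-K_0)^2\to0$.

For part 3, the identity $K_h(u)=-\int K_0(u/t)K_h'(t)\,dt$ implies $\psi_h(u)=-\int\psi_0(u/t)K_h'(t)\,dt$. Minkowski's inequality yields
$$\|\boldsymbol a\|_{\mathbf V}\le\int_h^1\sqrt t\,\|\boldsymbol a\|_{\mathbf W(t)}|K_h'(t)|\,dt.$$
The function $|K_h'|$ has integral $c_h$ on each of $[h,2h]$ and $[1-h,1]$, and vanishes elsewhere. ∎

### B.2. Main results

**Proof of Theorem 1.** We have $d_n\le r_n\to0$, and $\sum_j\alpha_j^2\le d_n\sum_jk_j\alpha_j^2=O(d_n)$. The events of Lemma B.2 hold for all $j$ with probability at least $1-8d_n$. Summing the bounds of that lemma and applying Markov's inequality proves (3).

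In particular, $\boldsymbol a^\top\boldsymbol R=o_{\mathbb P}(\|\boldsymbol a\|_{\mathbf V})$. The variables $\boldsymbol a^\top\boldsymbol y_i$ are independent and centered, with total variance $\|\boldsymbol a\|^2_{\mathbf V}$. If $h>0$, (B.1) gives
$$(\boldsymbol a^\top\boldsymbol y_i)^2\le C\|\boldsymbol a\|^2d_n/h^2=o(\|\boldsymbol a\|^2_{\mathbf V}),$$
so Lindeberg's condition holds. If $h=0$, the Minkowski and Cauchy–Schwarz inequalities give
$$
\Big(\sum_i\mathbb E(\boldsymbol a^\top\boldsymbol y_i)^4\Big)^{1/4}\le C\sum_j|a_j|k_j^{-1/4}\le C\|\boldsymbol a\|\sqrt{r_n}=o(\|\boldsymbol a\|_{\mathbf V}),
$$
which is Lyapunov's condition.

For Pareto margins and $h=0$, we have $k_j\widehat\gamma_j/\gamma_j=S$ in the notation of Lemma B.1. That lemma gives the last assertion. ∎

**Proof of Theorem 2.** Fix $q$.

*Step 1: the effect of ranks.* Let $\mathcal F$ be the $\sigma$-field generated by fold $q+1$, and put $\mathbf A=\mathbb E(\widehat{\mathbf H}_q\mid\mathcal F)$. Let $M_j$ be the function $M$ for sample $j$ in that fold, normalized by $k_j/3$. Almost surely $\widehat\xi_{i,j}=M_j(\xi_{i,j})$, so
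$$
D^2:=3\sum_{i\equiv q+2}\mathbb E\big(\|\widehat{\boldsymbol y}_i-\boldsymbol y_i\|^2\mid\mathcal F\big)=\sum_j\int_0^{1/p_j}\{\psi_h(M_j(u))-\psi_h(u)\}^2du.
$$
With probability $1-O(d_n)$, all $M_j(2)$ exceed 1, and then the integrands vanish for $u\ge2$. By (B.1) and (B.2), $D^2=O_{\mathbb P}(d_n/h^2)$.

The folds are identically distributed, so $\mathbf V=3\sum_{i\equiv q+2}\mathbb E(\boldsymbol y_i\boldsymbol y_i^\top)$. The triangle inequality gives, for all $\boldsymbol a$,
$$
\big|\|\boldsymbol a\|_{\mathbf A}-\|\boldsymbol a\|_{\mathbf H}\big|\le(D+\|\widehat{\boldsymbol\beta}_q-\boldsymbol\beta\|)\|\boldsymbol a\|\le\theta'\|\boldsymbol a\|_{\mathbf H},\qquad\theta'=\frac{D+\|\widehat{\boldsymbol\beta}_q-\boldsymbol\beta\|}{\sqrt{\lambda+\tau}}=o_{\mathbb P}(1).
$$
When $\theta'\le1/2$, the matrix $\mathbf H^{1/2}\mathbf A^{-1}\mathbf H^{1/2}-\mathbf I$ thus has operator norm at most $C\theta'$. Put $\boldsymbol x=\mathbf H^{-1}\boldsymbol s$, so that $\|\boldsymbol x\|_{\mathbf H}=1/\sigma$. On the same event, $\|\mathbf A^{-1}\boldsymbol s-\boldsymbol x\|_{\mathbf H}\le C\theta'/\sigma$.

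*Step 2: the weights.* Apply Lemma A.1 conditionally on $\mathcal F$, with
$$\boldsymbol w_i=\sqrt3\,\widehat{\boldsymbol y}_i,\qquad\mathbf P=\widehat{\boldsymbol\beta}_q\widehat{\boldsymbol\beta}_q^\top+\tau\mathbf I,\qquad\varepsilon=\frac{Cd_n}{h^2\tau}=\frac{Cd_n}{\tau^3}\to0.$$
Together with Step 1, this shows that $\widehat{\boldsymbol x}=\widehat{\mathbf H}_q^{-1}\boldsymbol s$ satisfies $\theta:=\sigma\|\widehat{\boldsymbol x}-\boldsymbol x\|_{\mathbf H}=o_{\mathbb P}(1)$. For the variance criterion it gives the rate $\theta=O_{\mathbb P}(\sqrt{d_n/\tau^3})$.

Next, $|\boldsymbol s^\top\widehat{\boldsymbol x}-\sigma^{-2}|=|\boldsymbol x^\top\mathbf H(\widehat{\boldsymbol x}-\boldsymbol x)|\le\theta\sigma^{-2}$. Hence $\widehat\sigma_q/\sigma\to1$ in probability. With probability tending to one, the error $\boldsymbol e_q=\widehat{\boldsymbol a}_q-\boldsymbol a_\star$ satisfies
$$
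\|\boldsymbol e_q\|_{\mathbf H}\le C\theta\sigma. \tag{B.3}
$$

*Step 3: the estimator.* Let $\boldsymbol Z_q=3\sum_{i\equiv q}\boldsymbol y_i$. Lemma B.2 on fold $q$ gives
$$
\sum_js_j\widehat a_{q,j}\frac{\widehat\gamma_{q,j}}\gamma-1=\boldsymbol a_\star^\top(\boldsymbol Z_q+\boldsymbol B)+\boldsymbol e_q^\top\boldsymbol Z_q+\boldsymbol e_q^\top\boldsymbol B+\widehat{\boldsymbol a}_q^\top\boldsymbol R_q,
$$
where $\|\boldsymbol R_q\|^2=O_{\mathbb P}(d_n/\tau^4+\Delta_n)=o_{\mathbb P}(\lambda+\tau)$. Each of the last three terms is $o_{\mathbb P}(\sigma)$.

* Given the other two folds, $\boldsymbol e_q^\top\boldsymbol Z_q$ is centered with variance $3\|\boldsymbol e_q\|_{\mathbf V}^2=o_{\mathbb P}(\sigma^2)$.
* For the AMSE criterion, $|\boldsymbol e_q^\top\boldsymbol B|\le\|\boldsymbol e_q\|_{\mathbf H}$. For the variance criterion, (B.3) and $\|\boldsymbol B\|=O(1)$ give $|\boldsymbol e_q^\top\boldsymbol B|\le C\theta\sigma/\sqrt\tau=O_{\mathbb P}(\sigma\sqrt{d_n}/\tau^2)$.
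* Finally, $\|\widehat{\boldsymbol a}_q\|\le\|\widehat{\boldsymbol a}_q\|_{\mathbf H}/\sqrt{\lambda+\tau}=O_{\mathbb P}(\sigma/\sqrt{\lambda+\tau})$, which controls $\widehat{\boldsymbol a}_q^\top\boldsymbol R_q$.

Averaging over $q$ yields
$$
\widetilde\gamma/\gamma-1=\boldsymbol a_\star^\top\Big(\sum_i\boldsymbol y_i+\boldsymbol B\Big)+o_{\mathbb P}(\sigma).
$$
By (3) and $\|\boldsymbol a_\star\|\le\sigma/\sqrt{\lambda+\tau}$, the same expansion holds for $\widehat\gamma(\boldsymbol\omega_\star)/\gamma-1$. This proves part 1.

For part 2, note that $(\boldsymbol a_\star^\top\boldsymbol y_i)^2/\sigma^2\le Cd_n/\tau^3\to0$. Along any subsequence on which $\varsigma_n\to\varsigma$, the sum $\sum_i\boldsymbol a_\star^\top\boldsymbol y_i/\sigma$ therefore converges to $\mathcal N(0,\varsigma^2)$. This follows from the Lindeberg–Feller theorem if $\varsigma>0$ and from Chebyshev's inequality if $\varsigma=0$. Since $\varsigma_n\in[0,1]$, part 2 follows.

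For part 3, $\int|K_h-K_0|\le Ch$ gives $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le C\tau$. Hence
$$
(\boldsymbol a^\top\boldsymbol\beta)^2+\tau\|\boldsymbol a\|^2\le(1+C\sqrt\tau)^2\{(\boldsymbol a^\top\boldsymbol\beta_0)^2+\tau\|\boldsymbol a\|^2\}.
$$
Combine this with Lemma B.3(3) and minimize over $\boldsymbol a$. ∎

**Proof of Corollary 1.** We have $|\boldsymbol a_\star^\top\boldsymbol B|\le\sigma\|\boldsymbol B\|/\sqrt{\lambda+\tau}=o(\sigma)$. Putting all the weight on the first sample shows that $\sigma^2\le C/k_1\to0$, so $\widetilde\gamma/\gamma\to1$ in probability. Finally, $\lambda/(\lambda+\tau)\le\varsigma_n^2\le1$. Apply Theorem 2 and Slutsky's lemma. ∎

**Proof of Theorem 3.** Put
$$p=\frac k{n_1},\qquad\eta=\frac bk,\qquad x_0=\frac1{4p},\qquad\varepsilon=\frac{4p\eta}{1+4p\eta}.$$
Let $Y=x_0\exp(E+(1+\eta)E')$, with $E,E'$ independent standard exponentials. Let $Q$ be the law of $(Y,\dots,Y)$, and define $P_b=(1-\varepsilon)P_0+\varepsilon Q$.

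*Margins.* For $x\ge x_0$,
$$\mathbb P(Y>x)=\frac{(1+\eta)(x/x_0)^{-1/(1+\eta)}-x_0/x}\eta.$$
Since $\varepsilon=4p\eta(1-\varepsilon)$, the common survival function under $P_b$ is
$$
\overline F(x)=4p(1-\varepsilon)(1+\eta)(x/x_0)^{-1/(1+\eta)},\qquad x\ge x_0.
$$
As $\overline F(x_0)\ge4p$, condition $(\mathcal C)$ holds with $\gamma_j=1+\eta$ and $\alpha_j=\delta_j=0$.

*Covariance.* Let $\Psi(x)=\psi_h(\overline F(x)/p)$. Since $|\Psi(Y)|\le4(1+\log(Y/x_0))$, we have $\mathbb E\Psi(Y)^2\le C$. The function $\Psi$ is centered under the margins of $P_b$, so its mean under those of $P_0$ is $-\varepsilon\,\mathbb E\Psi(Y)/(1-\varepsilon)$. All off-diagonal entries of $\mathbf V$ therefore equal
$$
\frac1p\Big\{\varepsilon\,\mathbb E\Psi(Y)^2+\frac{\varepsilon^2}{1-\varepsilon}(\mathbb E\Psi(Y))^2\Big\}\in[0,C/k].
$$
The diagonal entries are equal and lie in $[1,4]$. This gives the eigenvalue bounds.

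*Comparison of the two experiments.* We have $(1-\varepsilon)^{n_1}=(1+4b/n_1)^{-n_1}\ge e^{-4b}$. Hence every event $\mathcal E$ determined by the data satisfies
$$
P_b(\mathcal E)\ge e^{-4b}P_0(\mathcal E). \tag{B.4}
$$

For part 1, take $b=1$ and suppose that both limits are standard normal. Since $\liminf m/k>0$, there is a constant $c>0$ such that $P_0(1/(k\check\sigma)\ge c)\to1$. Moreover,
$$\frac{\check\gamma-1-1/k}{\check\sigma}=\frac{\check\gamma-1}{\check\sigma}-\frac1{k\check\sigma}.$$
Apply (B.4) to the event that the left-hand side is at most $-x$, and pass to the limit. We obtain $\Phi(-x)\ge e^{-4}\Phi(c-x)$ for every $x$, which is false for large $x$.

For part 2, (B.4) shows that under $P_0$ the interval misses $1+b/k$ with probability at most $e^{4b}\kappa+o(1)$. It misses 1 with probability at most $\kappa+o(1)$. Otherwise it contains both points. ∎

**Proof of Corollary 2.** If $m=o(k)$, apply Corollary 1 with $\tau=(m/k)^{1/7}$, $\check\gamma=\widetilde\gamma$ and $\check\sigma=\widetilde\gamma\widehat\sigma$. Replace $\check\sigma$ by 1 on the asymptotically negligible event $\widetilde\gamma\le0$. For independent coordinates, $mk\,\sigma^2=\int K_h^2+\tau\to1$, so (b) holds.

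If $m\ne o(k)$, pass to a subsequence along which $m/k$ stays away from 0. The laws $P_0$ and $P_1$ eventually belong to $\mathcal P_n$, and Theorem 3(1) rules out (b). ∎

**Proof of Theorem 4.** *Part 1.* For nonempty $S\subset\{1,\dots,m\}$, let
$$\mu_n(S)=\frac1{k_+}\,\mathbb E\,\#\big\{i:\{j:\ i\in I_j,\ \xi_{i,j}\le1\}=S\big\}.$$
Let $\mu$ be a subsequential limit of these measures. Put $\mathcal A_j=\{S:j\in S\}$ and $\pi_j=\lim k_j/k_+$. Then $\mu(\mathcal A_j)=\pi_j$ and $\mu(\mathcal A_j\cap\mathcal A_\ell)=\sqrt{\pi_j\pi_\ell}\,\lim G_{j,\ell}(1,1)$. By Theorem 1 and Lemma B.3,
$$
v(\boldsymbol\omega)=\int f^2d\mu,\qquad\text{where } f=\sum_j\frac{\omega_j}{\pi_j}\mathbb 1_{\mathcal A_j}\text{ satisfies }\int f\,d\mu=1.
$$
The Cauchy–Schwarz inequality gives
$$v(\boldsymbol\omega)\ge\frac1{\mu(\bigcup_j\mathcal A_j)}\ge\frac1{\sum_j\pi_j}=1.$$
Equality forces the $\mathcal A_j$ to be disjoint up to null sets, which means that the covariance matrix is diagonal. In that case $\omega_j=\pi_j$ attains the bound.

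*Representation in the balanced case.* Multiplying $\mu$ by $m$, we may write $\chi_{j,\ell}=\mu(\mathcal A_j\cap\mathcal A_\ell)$ with all $\mu(\mathcal A_j)=1$.

Conversely, take any sets $\mathcal A_j$ of unit mass in a finite measure space with atoms $x$. Let $X_j=\max_{x\in\mathcal A_j}\mu(\{x\})Y_x$, with the $Y_x$ independent unit Fréchet variables. This vector has unit Fréchet margins and tail copulae $\mu(\mathcal A_j\cap\mathcal A_\ell)\min(u,v)$, so it is an admissible model.

From now on $f=\sum_j\omega_j\mathbb 1_{\mathcal A_j}$, so that $\boldsymbol\omega^\top\boldsymbol\chi\boldsymbol\omega=\int f^2d\mu$ and $\int f\,d\mu=1$.

*Part 2.* Take six atoms $x_1,x_2,x_3,z_1,z_2,z_3$, each of mass $1/3$. Let $\mathcal A_4=\{x_1,x_2,x_3\}$ and $\mathcal A_j=(\mathcal A_4\setminus\{x_j\})\cup\{z_j\}$ for $j\le3$. The four indicators are linearly independent, and
$$\mathbb 1_{\mathcal A_1}+\mathbb 1_{\mathcal A_2}+\mathbb 1_{\mathcal A_3}-\mathbb 1_{\mathcal A_4}\equiv1.$$
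Hence $\boldsymbol\chi^{-1}\boldsymbol1=(1,1,1,-1)^\top$, and the optimal weights are $(\frac12,\frac12,\frac12,-\frac12)$. For $m>4$, add independent coordinates. The fourth weight remains negative.

*Part 3, upper bound.* Let $v_+\le1$ and $v_*$ be the numerator and denominator of the ratio, and let $f\ge0$ attain $v_+$. First-order optimality over the simplex gives $\int_{\mathcal A_j}f\,d\mu\ge v_+$ for every $j$.

Put $\mathcal D=\{f>\varepsilon\}$, so that $\mu(\mathcal D)\le1/\varepsilon$. By the Cauchy–Schwarz inequality, $v_+\le\varepsilon+\{v_+\,\mu(\mathcal A_j\cap\mathcal D)\}^{1/2}$. It follows that $\mu(\mathcal A_j\cap\mathcal D)\ge v_+-2\varepsilon$. Therefore
$$
\frac1{v_*}\le\mu\Big(\bigcup_j\mathcal A_j\Big)\le\frac1\varepsilon+m(1-v_++2\varepsilon).
$$
With $\varepsilon=(2m)^{-1/2}$ this gives
$$\frac{v_+}{v_*}\le mv_+(1-v_+)+2\sqrt{2m}\le\frac m4+2\sqrt{2m}.$$

*Part 3, lower bound.* For $m\ge4$, let $r=\lfloor\sqrt m\rfloor$ and $w=1/(2r-1)$. Take $2r$ core atoms of mass $w$, and let $\mathcal D$ consist of $r$ of them. Add $m-2r$ extra atoms of mass $(r-1)w$.

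Each of the first $2r$ sets is the core with one atom removed, a different atom each time. Each remaining set is $\mathcal D$ together with its own extra atom. All these sets have mass 1.

The first $2r$ indicators span all functions on the core, so the $m$ indicators span all functions on the $m$ atoms. Thus $\boldsymbol\chi$ is nonsingular and a constant $f$ is attainable. Consequently $1/v_*$ equals the total mass, which is at least $(m-2r)(r-1)w$.

Every set meets $\mathcal D$ in mass at least $(r-1)w$. Convex weights therefore give $\int_{\mathcal D}f\,d\mu\ge(r-1)w$, and the Cauchy–Schwarz inequality yields $v_+\ge(r-1)^2w/r$. Hence
$$
\frac{v_+}{v_*}\ge(m-2r)\frac{(r-1)^3}{r(2r-1)^2}=\frac m4-O(\sqrt m).\qquad∎
$$
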